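# The Cost of Stepping Answer-Set Programs on Every Class of Undirected Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stepwise debugging of answer-set programs, each state records the sets of atoms that still lack external support. It has been asked which dependency structures keep this information manageable, and whether elementary loops would describe it better. We answer both questions for disjunctive abstract-constraint programs in terms of their undirected positive dependency graphs. We introduce a graph parameter γ. Every state has at most $2^{O(\gamma)}n^{O(1)}$ minimal unfounded sets, where $n$ is the number of atoms, and they can be listed with the same overhead. On every connected graph with $\gamma>0$, some state has $2^\gamma$ of them, and any encoding of states that determines stability after adding disjunctive facts needs $2^\gamma$ bits. These results are unconditional. Assuming a non-uniform exponential-time hypothesis, we obtain a complete classification: for an arbitrary class of connected undirected graphs, answer-set checking is polynomial if and only if γ is logarithmic on the class. The graphs may be taken after bypassing all atoms that are involved neither in head cycles nor in non-convex recursion. Under the same hypothesis, we classify all classes of directed graphs that are closed under subdivision, with quasi-polynomial in place of polynomial time.

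## 1 Introduction

In answer-set programming (ASP), a problem is described by rules and its solutions are found by a solver. When the result is unexpected, the programmer needs a way to watch the rules interact. The *stepping* method of Oetsch et al. (2017) provides one: the user applies one active rule at a time and inspects the resulting state. To cover disjunction and non-convex aggregates, a state keeps all sets of atoms that are still *unfounded*. There can be exponentially many, and deciding whether a non-empty one remains is coNP-complete (Eiter and Gottlob 1995).

Oetsch et al. approach this difficulty from two sides. First, they look for conditions on the positive dependency graph under which unfounded sets can be avoided, and they show that acyclicity suffices for normal convex programs. Second, they ask whether elementary loops (Gebser et al. 2011) would be a better description of instability. Behind both lies a question that has accompanied ASP since the work of Fages (1994) and Ben-Eliyahu and Dechter (1994): *which dependency graphs make stability easy?* Several sufficient conditions are known, as are some hard classes. To our knowledge, no condition has been shown to be both sufficient and necessary.

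For illustration, consider the following rules, for `I` from 1 to k, in a state where all atoms are true.

```
w :- x(I), y(I).
x(I) :- w.
y(I) :- w.
```

A non-empty unfounded set must contain `w` and one of `x(I)` and `y(I)` for each `I`. There are $2^k$ minimal such sets. Disjunctive facts can forbid combinations of these choices without adding any dependency, which makes stability hard to check. Now consider the rules

```
s(I) :- s(I+1), t(I).
s(I+1) :- s(I).
t(I) :- s(I).
```

Again the undirected dependency graph is a tree, there are exponentially many loops, and there is a binary choice for each `I`. But choosing `t(I)` makes all later choices unnecessary, and only $k+1$ unfounded sets are minimal. We will see that *every* program with this graph is easy to check, whatever its disjunctions and aggregates.

This paper shows that the difference between the two examples accounts for all undirected graphs. We define a parameter $\gamma(G)$ that measures how many independent choices fit into a connected graph $G$, and we prove the following.

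- *Answer-set checking.* It takes time $2^{O(\gamma)}$ times a polynomial. Under a non-uniform exponential-time hypothesis, an arbitrary class of connected graphs admits polynomial-time checking exactly when $\gamma(G)=O(\log|G|)$ on it. Under a stronger hypothesis, the same condition determines when answer-set existence drops to NP (Theorem 4).
- *States.* Up to a polynomial, $2^{\gamma}$ is both the largest number of minimal unfounded sets and the least number of bits needed by any encoding that determines stability after a jump through disjunctive facts. So, in the worst case over each graph, the representation suggested by Oetsch et al. is optimal up to a polynomial (Theorem 5).
- *Directed graphs.* A second parameter δ plays the same role for classes of directed graphs closed under subdivision, at quasi-polynomial precision (Theorem 7).

The main challenge is that the classes are arbitrary. We cannot pass to a minor or to a convenient family of obstructions. Instead, we show for each single graph that whatever slows down our algorithm can be used to encode propositional variables.

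### Outline

Section 2 provides the background. Section 3 develops a tool for upper bounds and a tool for lower bounds. Section 4 applies them to undirected graphs, to the states of a stepping session, and to directed graphs. Related work is discussed in Section 5, and Section 6 concludes. Short proofs are given in the main text and the others in Appendix A.

## 2 Background

### 2.1 Programs, Unfounded Sets, and States

We use the language and semantics of Oetsch et al. (2017). A *C-atom* is a pair $A=\langle D_A,C_A\rangle$, where $D_A$ is a finite set of atoms and $C_A\subseteq 2^{D_A}$. An interpretation $I$ satisfies $A$ if $I\cap D_A\in C_A$. An atom $a$ is identified with the *elementary* C-atom $\langle\{a\},\{\{a\}\}\rangle$. A *C-literal* $L$ is a C-atom or its default negation, and it has the same domain $D_L$. It is *convex* if, whenever it holds in $I_1$ and $I_3$, it holds in every $I_2$ with $I_1\subseteq I_2\subseteq I_3$.

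A *C-rule* $r$ has a head $H(r)$, which is a disjunction of C-atoms, and a body $B(r)$, which is a conjunction of C-literals. It is *active* under $I$ if $I\models B(r)$. By a *disjunctive fact* we mean a rule $a_1\lor\dots\lor a_k$ with an empty body and ordinary atoms $a_i$. A *program* $P$ is a finite set of C-rules, with satisfiers listed explicitly. Its size is $\|P\|$.

**Definition 1.** Let $I$ be a model of $P$ and let $X\subseteq I$. A rule $r\in P$ *supports* $X$ if

1. $r$ is active under $I$,
2. $I\setminus X\models B(r)$, and
3. $X\cap D_A\neq\emptyset$ for every $A\in H(r)$ with $I\models A$.

The set $X$ is *unfounded* if no rule supports it. A *minimal unfounded set* is one that is minimal among the non-empty unfounded sets.

This is the external support of Oetsch et al., specialised to models. Their remaining condition follows from the third one, since an active rule has a true head C-atom.

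**Proposition 1** (Oetsch et al. 2017, Corollary 1). *A model $I$ of $P$ is an answer set of $P$ iff no non-empty subset of $I$ is unfounded.*

A *state* $S$ consists of a program $P_S$, an interpretation $I_S$ under which all rules of $P_S$ are active and satisfied, a set of atoms considered false, and the unfounded subsets of $I_S$. It is *stable* if $I_S$ is an answer set of $P_S$. A *step* adds one active rule and fixes the truth values of its unassigned atoms, and a *jump* adds several rules at once. In a *computation* for $P$, all states have $P_S\subseteq P$. The computation is *rooted* if it starts from the empty state.

### 2.2 Dependency Graphs and Skeletons

Let $\mathit{posOcc}(L)$ be the union of the subsets of $D_L$ that satisfy $L$. This extends to heads and bodies by taking unions. The *positive dependency graph* $G(P)$ has an arc from $a$ to $b\neq a$ if $a\in\mathit{posOcc}(H(r))$ and $b\in\mathit{posOcc}(B(r))$ for some $r\in P$. A *loop* of a digraph is a non-empty vertex set that induces a strongly connected subgraph. A *component* is a maximal loop. We regard an undirected graph as a digraph with arcs in both directions.

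For a rule $r$ that is active under a model $I$, let $h(r)$ be the union of the sets $I\cap D_A$ over its true head C-atoms $A$. If $I\models L$, then $I\cap D_L\subseteq\mathit{posOcc}(L)$. Hence each atom of $h(r)$ has an arc to every other true atom in the domain of $B(r)$.

**Lemma 1.** *Let $Y\subseteq X\subseteq I$. If $r$ supports $Y$ but not $X$, then every atom of $Y\cap h(r)$ has an out-neighbour in $X\setminus Y$. Consequently, every minimal unfounded set is a loop of $G(P)$.*

*Proof.* The first and third conditions of Definition 1 carry over from $Y$ to $X$. So $B(r)$ holds in $I\setminus Y$ but not in $I\setminus X$, and its domain contains an atom of $X\setminus Y$. This proves the first claim.

Now let $X$ be a minimal unfounded set, and let $Y$ be a component of $G(P)[X]$ with no outgoing arcs. A rule supporting $Y$ would contradict the first claim. Hence $Y$ is unfounded, and $Y=X$. ∎

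Recursion alone causes no hardness, so we single out the atoms that can.

**Definition 2.** An atom $a$ in a component $C$ of $G(P)$ is *critical* if there is a rule $r\in P$ such that

- $a\in\mathit{posOcc}(A)$ for some $A\in H(r)$, and $\mathit{posOcc}(A')$ meets $C$ for some other $A'\in H(r)$; or
- $a\in\mathit{posOcc}(L)$ for some non-convex $L\in B(r)$, and $\mathit{posOcc}(H(r))$ meets $C$.

Let $W$ be a set containing all critical atoms. The *$W$-skeleton* of $C$ is the digraph on $C\cap W$ with an arc from $a$ to $b\neq a$ if $G(P)$ has a path from $a$ to $b$ whose inner vertices lie in $C\setminus W$. If $W$ consists of the critical atoms only, we speak of the *skeleton*.

Normal convex programs and head-cycle-free elementary programs have no critical atoms. If $W$ contains all atoms, the $W$-skeletons are the components themselves. For a loop $X\subseteq C$, the set $X\cap W$ is either empty or a loop of the $W$-skeleton.

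All of these objects are computable in polynomial time. For a negated C-atom, positive occurrences and convexity are decided by counting the listed satisfiers above and below a given set.

For a class $\mathcal G$ of connected graphs or of strongly connected digraphs, we consider the programs all of whose skeletons with at least two vertices belong to $\mathcal G$. In the former case, the directions of arcs are ignored. For these programs, $\mathrm{Check}(\mathcal G)$ asks whether a given interpretation is an answer set, and $\mathrm{Exist}(\mathcal G)$ asks whether there is one.

### 2.3 Complexity Assumptions

Since $\mathcal G$ need not even be decidable, we use the non-uniform, almost-everywhere form of the exponential-time hypothesis of Impagliazzo and Paturi (2001).

- **(H)** There is an $\varepsilon>0$ such that, for all sufficiently large $N$, no circuit of size $2^{\varepsilon N}$ recognises the unsatisfiable 3-CNF formulas over $N$ variables.
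- **(H⁺)** The same holds for non-deterministic circuits.

The stronger hypothesis (H⁺) is used only for $\mathrm{Exist}(\mathcal G)$. Logarithms are to base 2.

## 3 Guides and Selections

### 3.1 Guides

By Lemma 1, a proper non-empty subset of a minimal unfounded set can always be extended along an arc, and a supporting rule tells us at which atom. What we do not know is which out-neighbour to take. A guide supplies this information from the graph alone.

**Definition 3.** A *guide* for a digraph $F$ is a pair $(T_0,g)$. Here $T_0$ is a non-empty vertex set, and $g$ is a partial function that maps a set $T$ and a vertex $a\in T$ to an out-neighbour of $a$ outside $T$.

The guide *fits* a loop $L$ if $T_0\subseteq L$, and $g(T,a)$ is defined and lies in $L$ whenever

- $T_0\subseteq T\subseteq L$,
- every vertex of $T\setminus T_0$ has an in-neighbour in $T$, and
- $a\in T$ has an out-neighbour in $L\setminus T$.

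A family of guides is *complete* if every loop of $F$ is fitted by one of them.

All guides in this paper can be evaluated in polynomial time.

**Theorem 1.** *Let $I$ be a model of $P$, let $C$ be a component of $G(P)$, and let $W$ contain all critical atoms. Let $\mathcal K$ be a complete family of guides for a digraph on $C\cap W$ that contains the $W$-skeleton of $C$.*

1. *In time $(|\mathcal K|+1)\|P\|^{O(1)}$, one can decide whether $C\cap I$ has a non-empty unfounded subset.*
2. *If $C\subseteq W$, then $C\cap I$ contains at most $|\mathcal K|$ minimal unfounded sets. They can be listed in time $|\mathcal K|^2\|P\|^{O(1)}$.*

Each guide is run once, without backtracking. The atoms outside $W$ are handled by a fixpoint computation.

### 3.2 Selections

For lower bounds, we need programs whose unfounded sets make independent choices.

**Definition 4.** Let $F$ be a strongly connected digraph on $V$. A *selection* on $F$ consists of a positive normal elementary program $Q$ over $V$, of size polynomial in $|V|$ and with $G(Q)\subseteq F$, together with disjoint sets $M_1,\dots,M_t\subseteq V$, where $t\ge1$ and $|M_i|\ge2$. A *transversal* is a set consisting of one atom from each $M_i$. With respect to $I=V$, we require that

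- **(S1)** every non-empty unfounded set meets every $M_i$, and
- **(S2)** for every transversal τ, there is an unfounded set $X_\tau$ with $X_\tau\cap\bigcup_i M_i=\tau$.

The *capacity* of the selection is $\prod_i|M_i|$.

An encoding of states by bit strings is *sound* if the code of $S$, together with any set of disjunctive facts over $I_S$, determines whether $I_S$ is an answer set of $P_S$ extended by these facts. The list of minimal unfounded sets is a sound encoding, because a fact that supports a set also supports its supersets.

**Theorem 2.** *Let $F$ have $n$ vertices and a selection of capacity $c$. Consider positive elementary programs over $V$ whose dependency graph and skeleton are both $F$.*

1. *One of them has a rooted computation that ends in a state with at least $c$ minimal unfounded sets.*
2. *Every sound encoding uses at least $c$ bits on some state whose program is of this kind.*
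3. *A circuit of size $n^{O(1)}$ maps each 3-CNF formula over $\lceil(\log c)/2\rceil$ variables to such a program, which has $V$ as an answer set iff the formula is unsatisfiable.*

*Proof.* Extend $Q$ to $Q^+$ by adding the rule $a\leftarrow a,b$ for every arc $(a,b)$ of $F$, and the fact $\bigvee V$. The new rules support no set other than $V$, so (S1) and (S2) remain true. The dependency graph is now $F$, and all atoms are critical. Adding further disjunctive facts changes neither property.

For the first item, apply the fact $\bigvee V$, making all atoms true, and then the remaining rules of $Q^+$. Each $X_\tau$ contains a minimal unfounded set. By (S1), this set contains τ, so different transversals give different sets.

For the second item, let $\mathcal T$ be a set of transversals and put $Q_{\mathcal T}=Q^+\cup\{\bigvee\tau\mid\tau\notin\mathcal T\}$. A disjunctive fact supports exactly the sets that contain all of its atoms. By (S1) and (S2), $V$ is therefore an answer set of $Q_{\mathcal T}$ iff $\mathcal T=\emptyset$. So, after adding $\bigvee\tau$ for all $\tau\neq\sigma$, it is an answer set iff $\sigma\notin\mathcal T$. Hence the $2^c$ states with the programs $Q_{\mathcal T}$ have different codes, and one code has length at least $c$.

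For the third item, note that $\lfloor\log|M_i|\rfloor\ge(\log|M_i|)/2$. We can thus distribute the variables so that $M_i$ receives at most $\lfloor\log|M_i|\rfloor$ of them. Label the atoms of $M_i$ with assignments to its variables, using every assignment.

For each clause, consider all ways of taking one atom from each of the at most three sets that hold its variables. Whenever the labels of these atoms falsify the clause, add their disjunction to $Q^+$. This adds at most $n^3$ distinct facts.

If the labels of a transversal τ satisfy the formula, then $X_\tau$ remains unfounded. Conversely, a non-empty unfounded set contains a transversal by (S1). Its labels satisfy every clause, since otherwise one of the new facts would support the set. ∎

## 4 The Classification

### 4.1 Undirected Graphs

An undirected graph can hold a choice in two ways: as a tree that hangs off the rest, or as two alternative routes.

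**Definition 5.** A *fork* is a rooted tree with at least two leaves other than the root. These leaves are its *tips*. A *diamond* is a cycle with two non-consecutive vertices, called its *poles*. Its *tips* are two further vertices, one on each of the two *sides* between the poles.

A *panel* in a graph $G$ consists of a non-empty vertex set $Z$, its *base*, and a family of forks and diamonds that are subgraphs of $G$, such that

- each fork meets $Z$ exactly in its root, and each diamond meets $Z$ exactly in its poles;
- the forks and diamonds are pairwise disjoint outside $Z$; and
- $G[Z]$ becomes connected when the poles of each diamond are joined by an edge.

The *capacity* of a panel is the product of the numbers of tips of its forks and diamonds. We define $\gamma(G)$ as the logarithm of the largest capacity of a panel in $G$.

Note that γ does not increase when passing to a subgraph.

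**Example 1.** A star with $2k$ leaves has $\gamma\ge k$.

A *comb* is a path with at most one pendant vertex attached to each of its vertices. The second program of the introduction has a comb as its graph. Every fork of a panel in a comb uses a path vertex outside the base, and at most two edges lead from the base to such vertices. Hence $\gamma\le2\log n$.

If $k$ combs with $\ell$ pendant vertices each are attached to a common vertex, then $\gamma\ge k\log\ell$.

**Lemma 2.** *A connected graph $G$ with $\gamma(G)>0$ has a selection of capacity $2^{\gamma(G)}$.*

*Proof.* Take a panel of largest capacity, and let the $M_i$ be the sets of tips. The program $Q$ has the following rules:

- the fact $a$, for each vertex outside the panel;
- $a\leftarrow b$ and $b\leftarrow a$, for each edge $\{a,b\}$ of $G[Z]$;
- for each fork, $a\leftarrow b$ whenever $b$ is the parent of $a$, and $a\leftarrow b_1,\dots,b_k$ whenever $b_1,\dots,b_k$, with $k\ge1$, are all the children of $a$;
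- for each vertex $a$ of a diamond with cycle neighbours $b$ and $b'$, the rule $a\leftarrow b,b'$ if $a$ is a pole, and the two rules $a\leftarrow b$ and $a\leftarrow b'$ otherwise.

A set is unfounded iff, whenever it contains the head of a rule, it also contains one of the body atoms. So a non-empty unfounded set meets $Z$. If it contains one pole of a diamond, it contains a whole side and the other pole. Hence it contains all of $Z$, a side of every diamond, and a path from the root to a tip in every fork. This gives (S1).

Conversely, $Z$ together with one side of each diamond and one such path in each fork is unfounded. This gives (S2). ∎

The central combinatorial result says that panels are the only obstacle to guiding.

**Theorem 3.** *For every connected graph $G$ with $n$ vertices, a complete family of $2^{O(\gamma(G))}n^{O(1)}$ guides can be computed in time $2^{O(\gamma(G))}n^{O(1)}$.*

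The proof decomposes $G$ into $O(\gamma+1)$ comb-like chains and a remainder with $O(\gamma+1)$ vertices of degree at least three. A guide records where a connected set stops in each chain. The chains in which one connected set stops can all serve as forks of one panel, and this pays for recording the positions.

**Theorem 4.** *Answer-set checking takes time $2^{O(\gamma)}\|P\|^{O(1)}$, where γ is the largest value of the parameter on an undirected skeleton of $P$, or 0 if all skeletons are empty. Moreover, let $\mathcal G$ be any class of connected graphs with at least two vertices.*

1. *If $\gamma(G)=O(\log|G|)$ on $\mathcal G$, then $\mathrm{Check}(\mathcal G)$ is in P and $\mathrm{Exist}(\mathcal G)$ is in NP.*
2. *Otherwise, under (H), $\mathrm{Check}(\mathcal G)$ is not in P/poly and cannot be solved in time $2^{o(\gamma)}\|P\|^{O(1)}$. Under (H⁺), $\mathrm{Exist}(\mathcal G)$ is not in NP/poly.*

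*The lower bounds hold already for elementary programs.*

*Proof.* First test whether $I$ is a model. By Proposition 1 and Lemma 1, it then suffices to search each component for a non-empty unfounded set. Theorems 1 and 3 do this within the stated time. For existence, guess $I$. This also proves the first item.

In the second case, $\mathcal G$ contains a sequence of graphs along which $\gamma(G)/\log|G|$ tends to infinity. Apply Lemma 2 and the third item of Theorem 2 to these graphs, with $N=\lceil\gamma(G)/2\rceil$. The resulting programs have size $|G|^{O(1)}=2^{o(N)}$. Polynomial-size circuits for $\mathrm{Check}(\mathcal G)$, or an algorithm with the stated running time, would thus give circuits of size $2^{o(N)}$ for unsatisfiability for infinitely many $N$. This contradicts (H).

Finally, add the constraint $\leftarrow\mathit{not}\ a$ for every atom $a$. The skeleton is unchanged, and $V$ is now the only model. So an answer set exists iff the formula is unsatisfiable, and the same argument applies with (H⁺). ∎

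The algorithm does not depend on $\mathcal G$ and does not need to compute γ.

### 4.2 Consequences for Stepping

For the states of a computation, we obtain matching bounds without any complexity assumption.

**Theorem 5.**

1. *Let $P$ have $n$ atoms, and let γ be the largest value of the parameter on a component of $G(P)$, with directions ignored. Every state of every computation for $P$ has at most $2^{O(\gamma)}n^{O(1)}$ minimal unfounded sets. They can be listed in time $2^{O(\gamma)}\|P\|^{O(1)}$.*
2. *For every connected graph $G$ with $\gamma(G)>0$, some rooted computation for a program with dependency graph $G$ reaches a state with at least $2^{\gamma(G)}$ minimal unfounded sets. Every sound encoding uses at least $2^{\gamma(G)}$ bits on some state with dependency graph $G$.*

*Proof.* Each component of $G(P_S)$ is a subgraph of a component of $G(P)$. So the first item follows from Theorems 1 and 3, taking $W$ to be the set of all atoms. An atom of $I_S$ that does not occur in $P_S$ merely forms an unfounded singleton, and we disregard such atoms. The second item follows from Lemma 2 and Theorem 2. ∎

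The list is computed from $P_S$ and $I_S$ alone. It is therefore available after any step or jump, including one that ends in an unstable state.

### 4.3 Directed Graphs

We now take the directions of arcs into account.

**Definition 6.** A *switch* of a digraph $G$ is a set of two arcs with the same tail. A set of switches is *independent* if, for every way of choosing one arc from each of them, some strongly connected subgraph of $G$ contains the chosen arc and omits the other arc of each switch. We define $\delta(G)$ as the largest size of an independent set of switches.

Independent switches are pairwise disjoint, since a shared arc could be required to be both present and absent. We write $G^\circ$ for the digraph obtained by subdividing each arc $e$ of $G$ with a new vertex $v_e$.

**Lemma 3.** *If $G$ is strongly connected and $\delta(G)>0$, then $G^\circ$ has a selection of capacity $2^{\delta(G)}$.*

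*Proof.* Fix $\delta(G)$ independent switches. Let $Q$ contain

- $v_e\leftarrow b$, for each arc $e=(a,b)$;
- $a\leftarrow v_e$, for each arc $e=(a,b)$ in none of the fixed switches; and
- $a\leftarrow v_e,v_f$, for each fixed switch $\{e,f\}$ with tail $a$.

The sets $M_i$ are the pairs $\{v_e,v_f\}$. Removing one atom of each pair from the set of all atoms leaves an unfounded set, which proves (S2).

Let $X$ be non-empty and unfounded. Then $X$ contains a vertex of $G$. Choose an arc $e$ from each fixed switch, with $v_e\in X$ if possible. Call an arc *open* if it is chosen or lies in no fixed switch. If $X$ contains the tail of an open arc $e$, then it contains $v_e$ and the head of $e$.

A shortest path from $X\cap V(G)$ to the tail of a fixed switch uses only open arcs, so $X$ contains such a tail. By independence, some strongly connected subgraph consists of open arcs and contains all chosen ones. Hence $X$ contains $v_e$ for every chosen arc $e$, which proves (S1). ∎

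**Theorem 6.** *For every strongly connected digraph $G$ with $n$ vertices, a complete family of $n^{O(1+\delta(G)\log n)}$ guides can be computed within the same bound on time.*

The proof applies a halving argument of Alon et al. (2021) to the strongly connected subgraphs of $G$.

**Theorem 7.** *Let $\mathcal G$ be a class of strongly connected digraphs with at least two vertices such that $G\in\mathcal G$ implies $G^\circ\in\mathcal G$. If $\delta(G)\le(\log|G|)^{O(1)}$ for all sufficiently large $G\in\mathcal G$, then $\mathrm{Check}(\mathcal G)$ is solvable in quasi-polynomial time. Otherwise, under (H), it has no circuits of quasi-polynomial size.*

*Proof.* The upper bound follows from Theorems 1 and 6. In the other case, $\mathcal G$ contains a sequence of digraphs along which $\delta(G)$ eventually exceeds every fixed power of $\log|G|$. Apply Lemma 3 and Theorem 2 to $G^\circ$, which has at most $|G|^2$ vertices. Circuits of quasi-polynomial size would decide unsatisfiability over $N=\lceil\delta(G)/2\rceil$ variables with size $2^{o(N)}$, contradicting (H). ∎

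The closure condition cannot simply be dropped.

**Example 2.** Take the arcs $a_i\to b_i\to a_{i+1}$ and $a_i\to a_{i+1}$, with indices modulo $k\ge2$. The $k$ switches are independent. However, every loop with at least two vertices contains all the $a_i$, and each vertex has at most one out-neighbour that is not among them. So one guide fits all these loops, and checking is polynomial on this family of digraphs.

## 5 Related Work

The closest work is that of Oetsch et al. (2017), from which we take the framework and the two questions. Their structural result gives computations without non-empty unfounded sets for normal, convex programs with acyclic dependency graphs. We allow unfounded sets, disjunction, and non-convex C-atoms, and we determine what they cost.

The classical sufficient conditions are tightness (Fages 1994), head-cycle freeness (Ben-Eliyahu and Dechter 1994), and a small number of loops (Lin and Zhao 2004; Lee and Lifschitz 2003). Under the first two, all skeletons have at most one vertex. Combs show that the third is not necessary. Checking one component at a time goes back to Leone et al. (1997). Gebser et al. (2011) introduced elementary loops for disjunctive programs and identified the elementarily unfounded sets with the minimal unfounded sets. We use the latter notion because it applies to C-programs without change.

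On the negative side, Fichte and Szeider (2015) showed that a backdoor of size one to tightness does not lower the complexity of reasoning. Bliem et al. (2016) showed the same for constant treewidth and several directed width measures of the dependency graph. These results exhibit particular hard classes, whereas Theorem 4 decides every undirected class. Our reductions follow the saturation idea of Eiter and Gottlob (1995). Our treatment of non-critical atoms adapts the backdoor evaluation of Fichte and Szeider (2015).

Other lines of work restrict features that a skeleton does not show. Truszczyński (2011) classifies programs by the arities of their rules, and Alviano and Faber (2013) by the convexity of their generalised atoms. Hecher and Kiesel (2024) study parameters of the incidence graph. Head-elementary-loop-free programs (Gebser et al. 2011) and backdoors to normality (Fichte and Szeider 2015) depend on which atoms share a head. Such restrictions can make individual programs easy even when γ is large, and our results do not subsume them.

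Classifying all classes of graphs follows the example of Grohe (2007) and Marx (2010) for constraint satisfaction. The proof of Theorem 3 uses a bound of Bankevich and Karpov (2012) on spanning trees with many leaves, which extends that of Kleitman and West (1991). The halving argument for Theorem 6 is due to Alon et al. (2021) and rests on a counting inequality of Pajor (1985).

## 6 Conclusion

We determined, up to a polynomial, how much information about instability a stepping session must keep in the worst case on each connected undirected dependency graph. Minimal unfounded sets attain this bound. Under a non-uniform exponential-time hypothesis, the same parameter separates the tractable classes of undirected skeletons from the intractable ones. Hence no further condition on the undirected skeleton alone can make answer-set checking polynomial.

Our results for directed graphs are weaker in two respects. They need closure under subdivision, and they identify quasi-polynomial rather than polynomial time. An exact classification of arbitrary classes of directed graphs remains open, and Example 2 shows that it needs a parameter other than δ.

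## Appendix A: Remaining Proofs

### A.1 Proof of Theorem 1

All sets considered here are subsets of $C\cap I$. The *trace* of a set is its intersection with $W$. A set $U$ is *closed* if no rule $r$ that supports $U$ has an atom of $U\setminus W$ in $h(r)$.

**Lemma 4.** *Let $Y\subseteq U$ have the same trace, and let $r$ support $U$. If $Y$ meets $D_A$ for every true head C-atom $A$ of $r$, then $r$ supports $Y$.*

*Proof.* Let $L\in B(r)$. It holds in $I$ and in $I\setminus U$. If $L$ is convex, it therefore holds in $I\setminus Y$. Otherwise, all atoms of $C\cap I\cap D_L$ are critical, because $h(r)$ meets $C$. Then $Y$ and $U$ agree on $D_L$, and again $L$ holds in $I\setminus Y$. ∎

**Lemma 5.** *For every $T\subseteq C\cap I\cap W$, there is a greatest closed set $U(T)$ with trace $T$. It is computable in polynomial time.*

*Proof.* Start with $U=T\cup((C\cap I)\setminus W)$. As long as some rule $r$ supports $U$ and some $u\in U\setminus W$ lies in $h(r)$, remove $u$. The result is closed.

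Let $Y$ be closed with trace $T$. We show that no atom of $Y$ is ever removed. Suppose that $Y\subseteq U$ and that $u\in Y$ is removed because of $r$. The domain of every true head C-atom of $r$ meets $U\subseteq C$. Since $u$ is not critical, there is only one such C-atom, and $u$ lies in its domain. By Lemma 4, $r$ supports $Y$. This contradicts that $Y$ is closed. ∎

*Proof of Theorem 1.* A closed set with empty trace is unfounded, and every unfounded set is closed. So a non-empty unfounded set with empty trace exists iff $U(\emptyset)\neq\emptyset$. We test this first.

Then we run each guide $(T_0,g)$, starting with $T=T_0$ and repeating the following.

1. If $T\not\subseteq I$, abandon the run.
2. If $U(T)$ is unfounded, output it and end the run.
3. Otherwise, take a rule $r$ that supports $U(T)$ and an atom $a\in U(T)\cap h(r)$. Since $U(T)$ is closed, $a\in T$. Add $g(T,a)$ to $T$, or abandon the run if it is undefined.

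Each run takes polynomial time, and every output is non-empty and unfounded.

Let $X$ be a minimal unfounded set with non-empty trace $L$. By Lemma 1, $L$ is a loop of the $W$-skeleton, so some guide fits it. We claim that the run of this guide stays inside $L$ and is not abandoned. By Definition 3, it suffices to show that, whenever $T\subseteq L$ in Step 3, the atom $a$ has an out-neighbour in $L\setminus T$ in the $W$-skeleton.

Suppose that it has none. Let $Z$ be the set of atoms that are reachable from $a$ by a non-trivial path whose vertices after $a$ all lie in $X\setminus W$. Put $Y=T\cup Z$. In $G(P)$, every out-neighbour in $X$ of an atom of $Z\cup\{a\}$ then lies in $Y$. No rule supports $X$, so Lemma 1 gives:

> No rule $r'$ that supports $Y$ has an atom of $Z\cup\{a\}$ in $h(r')$.

In particular, $Y$ is closed, and so $Y\subseteq U(T)$. As $U(T)$ is closed, each true head C-atom of $r$ has an atom of $T$ in its domain. By Lemma 4, $r$ supports $Y$. But $a\in h(r)$, a contradiction.

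The run therefore produces an output, which proves the first item. If $C\subseteq W$, then $U(T)=T\subseteq X$, and the output is $X$ by minimality. Each guide produces at most one output, and the minimal unfounded sets are the minimal outputs. This proves the second item. ∎

### A.2 Proof of Theorem 3

Write $\gamma=\gamma(G)$. A vertex is *branching* if its degree in $G$ is at least three. Let $N[U]$ be the set $U$ together with its neighbours. We use the following result.

**Proposition 2** (Bankevich and Karpov 2012, Theorem 1). *A connected graph with at least two vertices, $s$ of which have degree different from two, has a spanning tree with at least $(s-2)/4+2$ leaves.*

**Lemma 6.** *Let $U$ be a non-empty vertex set in a connected graph $F$. If every spanning tree of $F$ has at most λ leaves, then $|N[U]|\le3|U|+\lambda$. Moreover, $|N[U]|\le4|U|+2\gamma(F)$.*

*Proof.* Grow a connected set $Z\supseteq U$ from one vertex of $U$ by repeatedly adding a shortest path from $Z$ to $U\setminus Z$. Among the new vertices of such a path, only the first and the last two can lie in $N[U]$. Hence $|Z\cap N[U]|\le3|U|$.

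Attach each vertex of $N[U]\setminus Z$ to a neighbour in $U$. Together with a spanning tree of $F[Z]$, this gives a tree in which all attached vertices are leaves. Extending it to a spanning tree does not decrease the number of leaves. This proves the first bound.

For the second bound, pair up the vertices attached to each $u\in U$, leaving at most one of them over. The pairs are the tips of forks in a panel with base $Z$, so there are at most $\gamma(F)$ pairs. ∎

Call a vertex set $K$ *tame* if every vertex either has at most one neighbour outside $K$, or lies outside $K$ and has degree at most two.

**Lemma 7.** *One can compute in polynomial time a tame set $K$ such that the connected vertex sets of $G$ have at most $2^{O(\gamma+1)}n^2$ different intersections with $K$.*

*Proof.* If no vertex is branching, then $G$ is a path or a cycle, and $K=V(G)$ will do. So assume that some vertex is branching.

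**Step 1: Pieces.** A *claw* is a subgraph $K_{1,3}$. Choose a maximal family of vertex-disjoint claws. Extend it to a partition of $V(G)$ into connected *pieces*, each containing exactly one chosen claw. Let $H$ be the graph on the pieces in which two pieces are adjacent if an edge of $G$ joins them.

We use the following observation twice. If a shortest path leads from a set $Z$ to a claw disjoint from $Z$, then the path and the claw contain a fork that meets $Z$ only in its root.

Suppose that $H$ has at least three vertices and a spanning tree with λ leaves. The union of the non-leaf pieces is connected, and each leaf piece provides a fork hanging off this union. Hence $\lambda\le\gamma$.

Let $U$ consist of the pieces of degree different from two in $H$, together with one arbitrary piece. By Proposition 2 and Lemma 6, the set $N_H[U]$ has size $O(\gamma+1)$. We call its members *hubs*.

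The other pieces have degree two and induce disjoint paths in $H$, which we call *threads*. Each end of a thread is adjacent to a hub of degree two. So there are $O(\gamma+1)$ threads.

**Step 2: Rich and poor intervals.** Let $P_1,\dots,P_\ell$ be a thread, lying between the hubs $P_0$ and $P_{\ell+1}$. In each $P_i$ with $1\le i\le\ell$, fix a vertex $s_i$ with a neighbour in $P_{i-1}$ and a vertex $t_i$ with a neighbour in $P_{i+1}$.

For an interval $J=[i,j]$, put $G_J=G[P_i\cup\dots\cup P_j]$, and fix a shortest path $Q$ from $s_i$ to $t_j$ in $G_J$. Call $J$ *poor* if the following hold in $G_J$, and *rich* otherwise.

- **(P1)** Each component of $G_J-Q$ has either one neighbour on $Q$, or two neighbours on $Q$ that are consecutive.
- **(P2)** A vertex that lies on $Q$ or has a neighbour on $Q$ has at most one neighbour off $Q$. No vertex has more than two neighbours off $Q$.

If (P1) fails, then $G_J$ contains a diamond with a subpath of $Q$ as one side and with the inner vertices of the other side off $Q$. If (P2) fails, then $G_J$ contains a fork that meets $Q$ only in its root.

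Scan each thread, starting with $i=1$. Find the least $j$ such that $[i,j]$ is rich. Record this rich interval and, if $j>i$, the poor interval $[i,j-1]$. Then restart at $j+2$. If there is no such $j$, record the poor interval $[i,\ell]$ and stop. Also stop when $i>\ell$.

The recorded rich intervals are disjoint, and the pieces next to them lie in no recorded rich interval. Form a base from all pieces outside these intervals and from the paths $Q$ of these intervals, omitting the inner vertices of the diamond side where (P1) fails. This gives a panel with one fork or diamond for each recorded rich interval. So there are at most γ such intervals.

Consequently, there are $O(\gamma+1)$ recorded poor intervals, and they cover all but $O(\gamma+1)$ pieces. Call $P_{i+1},\dots,P_{j-1}$ the *inner* pieces of a recorded poor interval $[i,j]$, and call every piece that is not inner *special*. There are $O(\gamma+1)$ special pieces. At most two inner pieces of each interval are adjacent to a special piece.

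**Step 3: Spines.** Consider a recorded poor interval $J$ that has inner pieces. The path $Q$ is induced. Together with (P1), this gives:

> (∗) Every path in $G_J$ between two vertices of $Q$ contains all vertices of $Q$ between them.

Since pieces are connected, $Q$ meets each piece in a subpath, and it runs through the pieces in order. The part $M$ of $Q$ in the inner pieces is thus a subpath, which we call a *spine*.

Let $M^\circ$ be $M$ without its ends. Let $\mathit{Int}(M)$ consist of $M^\circ$ and all components of $G_J-Q$ adjacent to $M^\circ$.

If a component of $G_J-Q$ meets a piece, then it has a neighbour on $Q$ in that piece, because the piece is connected and meets $Q$. By (P1), the components in $\mathit{Int}(M)$ have all their neighbours on $M$. They therefore lie in inner pieces and have no neighbours outside $G_J$. It follows that the ends of $M$ are the only possible neighbours of $\mathit{Int}(M)$ in $G$.

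**Step 4: The set $K$.** Let $R$ consist of the branching vertices in special pieces and their neighbours. For each spine $M$, let $K_M$ consist of the branching vertices of $M$ and their neighbours on $Q$. Put $K=R\cup\bigcup_M K_M$.

To bound $|R|$, let $U'$ be the set of vertices of the chosen claws that lie in special pieces or in pieces adjacent to them. Then $|U'|=O(\gamma+1)$. A branching vertex in a special piece is the centre of a claw. By maximality, this claw meets a chosen claw, and it does so in $U'$. Hence $R\subseteq N[N[U']]$, and two applications of Lemma 6 give $|R|=O(\gamma+1)$.

We check that $K$ is tame. Let $a$ be a vertex.

- Suppose that $a$ is not branching. If $a\notin K$, there is nothing to show. If $a\in K$, it has a branching neighbour in $K$, and so at most one neighbour outside $K$.
- Suppose that $a$ is branching and lies in a special piece. Then all its neighbours are in $R$.
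- Suppose that $a$ is branching and lies on a spine. Its neighbours on $Q$ are in $K$, and by (P2) it has at most one other neighbour.
- Suppose that $a$ is branching and lies in an inner piece, but off $Q$. All its neighbours are in $G_J$. By (P1) and (P2), it has exactly one neighbour off $Q$ and two consecutive neighbours $x,y$ on $Q$. The vertex $x$ is adjacent to $a$ and $y$. It has a third neighbour, either on $Q$ or, if $x$ is an end of $Q$, outside $G_J$. So $x$ is branching and belongs to $K$. The same holds for $y$.

**Step 5: Counting.** Extend $R$ to $R'$ by the ends of all spines and their neighbours on the respective paths $Q$. Then $|R'|=O(\gamma+1)$. The set $X\cap K$ is determined by $X\cap R'$ and the sets $X\cap K_M\cap M^\circ$.

Let $X$ be connected. If $X\subseteq\mathit{Int}(M)$ for some $M$, then $X\cap M$ is empty or a subpath, by (∗). Such sets $X$ contribute at most $2^{|R'|}(n^2+1)$ intersections.

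Assume from now on that $X$ lies in no set $\mathit{Int}(M)$. Each vertex of $X\cap M^\circ$ is then joined within $X$ to an end of $M$. By (∗), $X\cap M^\circ$ is the union of a prefix and a suffix of $M^\circ$.

The *type* of $X$ consists of $X\cap R'$ and, for each spine $M$, the information whether $X$ contains none, all, or a proper non-empty part of $M^\circ$. There are $2^{O(\gamma+1)}$ types. Fix one that occurs, and let $\mathcal J$ be the set of spines of the third kind.

Let $\ell_M$ be the number of vertices off $Q$ that are adjacent to $M^\circ$, or 1 if there are none. By (P1), $M$ has at most $2\ell_M+2\le4\ell_M$ branching vertices, so $|K_M|\le12\ell_M$. The sets of the fixed type thus have at most

$$\prod_{M\in\mathcal J}(13\,\ell_M)^2$$

different intersections with $K$.

It remains to bound the product of the $\ell_M$. Take a set $X$ of this type and put

$$Z=X\setminus\bigcup_{M\in\mathcal J}\mathit{Int}(M).$$

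If $\mathcal J$ is non-empty, then $Z$ contains an end of each $M\in\mathcal J$. Moreover, $Z$ is connected. Indeed, a path in $X$ between two vertices of $Z$ that entered $\mathit{Int}(M)$ would have to pass from one end of $M$ to the other. By (∗), it would contain all of $M^\circ$, which is impossible for $M\in\mathcal J$.

For each $M\in\mathcal J$ with $\ell_M\ge2$, take an end of $M$ in $Z$, the path $M^\circ$, and its $\ell_M$ neighbours off $Q$, each attached by one edge. This is a fork with at least $\ell_M$ tips. These forks form a panel with base $Z$. Hence

$$\prod_{M\in\mathcal J}\ell_M\le2^\gamma.$$

Each type therefore contributes at most $169^{|\mathcal J|}4^\gamma=2^{O(\gamma+1)}$ intersections, and the bound follows. The construction of $K$ takes polynomial time. ∎

*Proof of Theorem 3.* Let $K$ be as in Lemma 7. Define $g(T,a)$ to be the neighbour of $a$ outside $T\cup K$, if there is exactly one.

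Let $L$ be a connected set that meets $K$. We claim that $(L\cap K,g)$ fits $L$. Let $T$ and $a$ be as in Definition 3. A neighbour of $a$ in $L\setminus T$ lies outside $K$, because $L\cap K\subseteq T$. Since $K$ is tame, either $a$ has at most one neighbour outside $K$, or $a\notin K$ and $a$ has degree at most two. In the latter case, $a$ has a neighbour in $T$. In both cases, the neighbour in $L\setminus T$ is the only one outside $T\cup K$, so it is $g(T,a)$.

If $L$ does not meet $K$, we use the guide $(L,g)$. As $G-K$ has maximum degree at most two, there are at most $n^2$ such sets $L$, and they are easily listed.

Finally, join two vertices of $K$ whenever a path of $G$ connects them with all inner vertices outside $K$. The non-empty sets $L\cap K$ are exactly the connected sets of this graph. They can be listed by adding one vertex at a time, in time polynomial in $n$ and their number. ∎

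### A.3 Proof of Theorem 6

The argument follows Alon et al. (2021). We give it in full because we need it to be effective. Write $\delta=\delta(G)$, and let $G$ have $m\ge1$ arcs; the case of a single vertex is trivial.

A *preference* is an ordered pair $(e,f)$ such that $\{e,f\}$ is a switch. A subgraph *exhibits* it if it contains $e$ but not $f$. A family of subgraphs *shatters* a set of switches if, for every way of ordering each of these switches, some member exhibits all resulting preferences.

For a set Σ of preferences, let $s(\Sigma)$ be the number of sets of switches shattered by the strongly connected subgraphs that exhibit all of Σ. Then $s(\emptyset)\le m^{2\delta}$, and $s(\Sigma)\ge1$ if such a subgraph exists. Moreover,

$$s(\Sigma)\ \ge\ s(\Sigma\cup\{(e,f)\})+s(\Sigma\cup\{(f,e)\}).$$

To see this, note that a set counted on the right does not contain the switch $\{e,f\}$ and is also counted on the left. If it is counted twice on the right, then its extension by $\{e,f\}$ is counted on the left as well.

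Say that $e$ *beats* $f$ under Σ if $s(\Sigma\cup\{(e,f)\})>s(\Sigma\cup\{(f,e)\})$, with ties decided by a fixed order of the arcs. The *score* of an arc is the number of arcs that it beats. Let $g_\Sigma(T,a)$ be an out-neighbour $b\notin T$ of $a$ for which the arc $(a,b)$ has the highest score. Our family consists of the guides $(\{v\},g_\Sigma)$ with $v\in V(G)$ and $|\Sigma|\le2\delta\log m$. Its size is $n^{O(1+\delta\log n)}$.

To prove completeness, let $L$ be a loop, and start with $\Sigma=\emptyset$. As long as $G[L]$ exhibits a preference $(e,f)$ such that $f$ beats $e$ under Σ, add $(e,f)$ to Σ. Each addition at least halves $s(\Sigma)$. The value stays positive because $G[L]$ exhibits all of Σ. So the process ends after at most $2\delta\log m$ additions.

At that point, for every $a\in L$, each arc from $a$ into $L$ beats each arc from $a$ that leaves $L$. Every arc of the first kind then has a higher score than every arc of the second kind. Hence $(\{v\},g_\Sigma)$ fits $L$ for any $v\in L$.

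It remains to compute the guides. To test whether some strongly connected subgraph exhibits a given set of preferences, delete the forbidden arcs and check that the required arcs all remain and lie in one component. Subsets of shattered sets are shattered. So δ and each value $s(\Sigma)$ can be computed in time $n^{O(\delta+1)}$ by trying sets of switches of increasing size. ∎

## References

Alon, N., Hanneke, S., Holzman, R., and Moran, S. 2021. A theory of PAC learnability of partial concept classes. In *Proc. FOCS 2021*. arXiv:2107.08444.

Alviano, M. and Faber, W. 2013. The complexity boundary of answer set programming with generalized atoms under the FLP semantics. In *Proc. LPNMR 2013*.

Bankevich, A. V. and Karpov, D. V. 2012. Bounds of the number of leaves of spanning trees. *Journal of Mathematical Sciences 184*. arXiv:1111.3266.

Ben-Eliyahu, R. and Dechter, R. 1994. Propositional semantics for disjunctive logic programs. *Annals of Mathematics and Artificial Intelligence 12*.

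Bliem, B., Ordyniak, S., and Woltran, S. 2016. Clique-width and directed width measures for answer-set programming. In *Proc. ECAI 2016*. arXiv:1606.09449.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Annals of Mathematics and Artificial Intelligence 15*.

Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Methods of Logic in Computer Science 1*.

Fichte, J. K. and Szeider, S. 2015. Backdoors to normality for disjunctive logic programs. *ACM Transactions on Computational Logic 17*. arXiv:1301.1391.

Gebser, M., Lee, J., and Lierler, Y. 2011. On elementary loops of logic programs. *Theory and Practice of Logic Programming 11*. arXiv:1012.5847.

Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM 54*.

Hecher, M. and Kiesel, R. 2024. On the structural hardness of answer set programming: Can structure efficiently confine the power of disjunctions? In *Proc. AAAI 2024*. arXiv:2402.03539.

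Impagliazzo, R. and Paturi, R. 2001. On the complexity of k-SAT. *Journal of Computer and System Sciences 62*.

Kleitman, D. J. and West, D. B. 1991. Spanning trees with many leaves. *SIAM Journal on Discrete Mathematics 4*.

Lee, J. and Lifschitz, V. 2003. Loop formulas for disjunctive logic programs. In *Proc. ICLP 2003*.

Leone, N., Rullo, P., and Scarcello, F. 1997. Disjunctive stable models: Unfounded sets, fixpoint semantics, and computation. *Information and Computation 135*.

Lin, F. and Zhao, Y. 2004. ASSAT: Computing answer sets of a logic program by SAT solvers. *Artificial Intelligence 157*.

Marx, D. 2010. Can you beat treewidth? *Theory of Computing 6*.

Oetsch, J., Pührer, J., and Tompits, H. 2017. Stepwise debugging of answer-set programs. arXiv:1705.06564.

Pajor, A. 1985. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Truszczyński, M. 2011. Trichotomy and dichotomy results on the complexity of reasoning with disjunctive logic programs. *Theory and Practice of Logic Programming 11*. arXiv:1007.2816.
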